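# Error Bound for Conic Inequality with a Smoothable Cone in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We study the proximal subdifferential criterion of Zhu, He, and Lin for error bounds of a conic inequality with closed epigraph. A cone is called 2-smoothable if its distance function differs by a bounded amount from a convex function with Lipschitz derivative, and a Banach space is called 2-smoothable if its cone $\{0\}$ is. We prove the criterion, with the best possible modulus, when the domain space and the ordering cone are 2-smoothable. The range space need not be Asplund. At an arbitrarily small loss in the modulus, it suffices to test subgradients whose quadratic constant is at most a fixed multiple of the reciprocal of the residual. For an infinite-dimensional 2-smoothable domain and a separable range, this stronger criterion holds exactly for the 2-smoothable cones. The original criterion holds for all cones on a pair of nonzero Banach spaces exactly when both spaces are 2-smoothable. For $\ell^p$ with $1\le p<\infty$ this means $p\ge2$, which answers a question of those authors.

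## 1. Introduction

An inequality $\varphi(x)\le0$ on a Banach space has a local error bound at a solution $a$ if, near $a$, the distance to the solution set is at most a multiple of $\max\{\varphi(x),0\}$. Such estimates originate with Hoffman [1]. Ioffe [2] obtained one for locally Lipschitz $\varphi$ by requiring the subgradients at nearby infeasible points to stay away from zero.

Let $X,Y$ be real Banach spaces, $K\subset Y$ a closed convex cone, $b\in Y$, and $\Phi:X\to Y^\bullet:=Y\cup\{\infty\}$. Our subject is the conic inequality
$$\Phi(x)\le_K b.\tag{CIE}$$
Write $S$ for its solution set and $f(x):=d(b,\Phi(x)+K)$ for its residual, with $f=+\infty$ outside $\operatorname{dom}\Phi$. A local error bound at $a\in S$ is an estimate $d(x,S)\le\tau f(x)$ for all $x$ near $a$.

Zheng and Ng [3] carried Ioffe's criterion over to (CIE) in Asplund spaces, using Fréchet normals. Zhu, He, and Lin [4] showed that proximal normals suffice when $X$ and $Y$ are Hilbert spaces. In [4, Remark 8(3)] they asked about other Banach spaces, in particular $\ell^p$.

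Sharp moduli are known for scalar proximal criteria in Hilbert spaces [5] and for Fréchet criteria in Asplund spaces [6]. Proximal normals and the related subregularity criteria have been studied in spaces with second-order smooth norms [7, 8]. Cone constraints with arbitrary range space and Lipschitz data are treated in [9] by first-order constructions. In the converse direction, Wei, Théra, and Yao [10] characterized Asplund spaces through necessary conditions for subregularity. Wang [11] proved that every Lipschitz concave function on $X$ has a proximal subgradient somewhere if and only if $X$ has martingale type 2.

We show that the smoothness needed on the range side is a property of the cone.

* Theorem 8 and Corollary 9 give the error bound when $X$ and $K$ are 2-smoothable and $\Phi$ has closed epigraph. The hypothesis of Theorem 8 is strictly weaker than that of [4], even for $X=Y=\mathbb R$.
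* Theorem 11 shows that Theorem 8 fails for every other cone, provided $X$ is infinite-dimensional and $Y$ is separable.
* Theorem 13 determines all pairs of nonzero spaces on which the criterion of [4] holds for every cone.

When both spaces are 2-smoothable, Corollary 9 also follows by standard arguments from the Borwein–Preiss principle [12], and we do not claim that case as new. The necessity of the condition on $X$ in Theorem 13 rests on Wang's theorem. The necessity of the condition on $Y$ requires a different construction, since $\Phi$ is single-valued and $X$ may be the real line.

## 2. Preliminaries

Let $B(a,r)$ denote an open ball, $K^+$ the dual cone of $K$, and $\mathcal J_{K^+}$ the set of unit vectors of $K^+$. Put $\operatorname{epi}_K\Phi:=\{(x,y):y\in\Phi(x)+K\}$ and
$$\rho(y):=d(y,-K).$$
The function $\rho$ is sublinear, $\rho\le\|\cdot\|$, and $f(x)=\rho(\Phi(x)-b)$. Moreover, $\langle y^*,y\rangle\le\|y^*\|\rho(y)$ for $y^*\in K^+$.

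For $\sigma>0$ and $x\in\operatorname{dom}\Phi$, let $\partial_K^\sigma\Phi(x)$ consist of those $x^*\in X^*$ for which some $y^*\in\mathcal J_{K^+}$ satisfies
$$\langle x^*,x'-x\rangle-\langle y^*,y'-\Phi(x)\rangle\le\sigma\big(\|x'-x\|^2+\|y'-\Phi(x)\|^2\big)\quad\forall(x',y')\in\operatorname{epi}_K\Phi.\tag{1}$$
The proximal subdifferential of [4] is $\partial_K^P\Phi(x)=\bigcup_{\sigma>0}\partial_K^\sigma\Phi(x)$. All these sets are empty outside $\operatorname{dom}\Phi$, and $d(0,\emptyset)=+\infty$. We write
$$\Delta_h^2g(z):=g(z+h)+g(z-h)-2g(z).$$

**Definition 1.** A continuous sublinear function $q$ on a Banach space $Z$ is *2-smoothable*, with constant $C>0$, if some convex function $g$ satisfies
$$q\le g\le q+1,\qquad \Delta_h^2g(z)\le C\|h\|^2\quad\forall z,h\in Z.$$
The cone $K$ is 2-smoothable if $\rho$ is. A space is 2-smoothable if its norm is.

For $\lambda>0$, the function $g_\lambda:=\lambda g(\cdot/\lambda)$ then satisfies
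$$q\le g_\lambda\le q+\lambda,\qquad \Delta_h^2g_\lambda(z)\le\frac C\lambda\|h\|^2,\qquad g_\lambda(z+h)\le g_\lambda(z)+q(h).\tag{2}$$
For the last inequality, let $t\to\infty$ in $g_\lambda(z+h)-g_\lambda(z)\le(g_\lambda(z+th)-g_\lambda(z))/t$.

A dyadic martingale is a sequence $M_k=\sum_{i\le k}\epsilon_ih_i(\epsilon_1,\dots,\epsilon_{i-1})$, $0\le k\le n$, where the $\epsilon_i$ are independent random signs. Put $Q(M):=\sum_i\mathbb E\|h_i\|^2$. For $C>0$, define
$$V_0:=q,\qquad V_{k+1}(z):=\sup_h\Big\{\frac{V_k(z+h)+V_k(z-h)}2-C\|h\|^2\Big\}.\tag{3}$$
Extremal functions of this kind come from the martingale approach to renorming [13]; a recursive construction is also used in [11]. By induction, each $V_k$ is finite and convex, and
$$V_k\le V_{k+1},\qquad V_k(z+h)\le V_k(z)+q(h),\qquad V_k(z)=\sup_M\{\mathbb E\,q(z+M_k)-CQ(M)\},\tag{4}$$
where $M$ runs over the dyadic martingales of length $k$.

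**Lemma 2.** *For a continuous sublinear function $q$, the following are equivalent.*

(a) *$q$ is 2-smoothable.*

(b) *There is $A>0$ such that $\mathbb E\,q(M_n)\le A\,Q(M)^{1/2}$ for all dyadic martingales.*

(c) *For some $C>0$, the sequence $V_k(0)$ is bounded.*

*Proof.* Under (a), repeated use of (2) gives $\mathbb E\,q(M_n)\le\lambda+CQ(M)/(2\lambda)$. Optimizing in $\lambda$ gives (b). Under (b), formula (4) gives $V_k(0)\le A^2/(4C)$.

Finally, suppose that $V_k(0)\le B$ for all $k$, where $B>0$. Then $V:=\sup_kV_k$ is convex, $q\le V\le q+B$, and $\Delta_h^2V\le2C\|h\|^2$ by (3). Take $g:=V(B\,\cdot)/B$. $\square$

For spaces, Definition 1 describes a classical class. By Pisier [13], martingale type 2 is equivalent to the existence of an equivalent norm with modulus of smoothness of power type 2, and it clearly implies (b). Conversely, composing $g$ with a cutoff gives a nonzero function with bounded support and Lipschitz derivative, and any space carrying such a function has such a norm [14]. In particular, $\ell^p$ is 2-smoothable for $2\le p<\infty$, while $c_0$ and $\ell^p$ with $1\le p<2$ are not.

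We also note two consequences of (b). If $Z$ is not 2-smoothable, then some separable closed subspace of $Z$ is not 2-smoothable, and no closed subspace of finite codimension is.

*Example 3.* Since $\rho\le\|\cdot\|$, Lemma 2 shows that every closed convex cone in a 2-smoothable space is 2-smoothable. So is every cone with $\rho(y)\le\|Ty\|$ for a bounded linear operator $T$ into a Hilbert space. Here are two instances.

(i) The second-order cone $K=\{y:y_1\ge(\sum_{n\ge2}y_n^2)^{1/2}\}$ in $\ell^p$, $1\le p<2$. Changing the first coordinate shows that $\rho(y)\le\sqrt2\|y\|_2$.

(ii) The conditional value-at-risk cone in $L^\infty[0,1]$, with $0<\alpha<1$:
$$K=\Big\{y:\int\zeta y\ge0\ \text{ whenever }0\le\zeta\le1/\alpha,\ \int\zeta=1\Big\}.$$
Subtracting a constant shows that $\rho(y)\le\|y\|_{L^2}/\alpha$.

The following one-sided completeness property will replace norm convergence in $Y$.

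**Lemma 4.** *Suppose that $\operatorname{epi}_K\Phi$ is closed, $x_n\in\operatorname{dom}\Phi$, $x_n\to u$, and $\sum_n\rho(\Phi(x_{n+1})-\Phi(x_n))<\infty$. Then $u\in\operatorname{dom}\Phi$ and $\rho(\Phi(u)-\Phi(x_n))\to0$.*

*Proof.* Choose $d_n\ge_K\Phi(x_{n+1})-\Phi(x_n)$ with $\sum\|d_n\|<\infty$. For $m>n$ we have $\Phi(x_m)\le_K\Phi(x_n)+\sum_{k=n}^{m-1}d_k$. Letting $m\to\infty$ gives $\Phi(u)\le_K\Phi(x_n)+\sum_{k\ge n}d_k$. $\square$

The next two lemmas are used only for Theorem 13. Lemma 6(i) is due to Wang [11, Theorem 1.6]. We include its proof because the finite version in (ii) uses the same argument.

**Lemma 5.** *If $V_k(z)>V_0(z)$ in (3), then $\Delta_h^2V_k(z)>C\|h\|^2$ for some $h$.*

*Proof.* Let $i\ge1$ be the least index with $V_i(z)=V_k(z)$. If the assertion fails, then for every $h$
$$\tfrac12\big(V_{i-1}(z+h)+V_{i-1}(z-h)\big)-C\|h\|^2\le V_i(z)-\tfrac C2\|h\|^2.$$
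A maximizing sequence in the definition of $V_i(z)$ therefore tends to $0$. By continuity, $V_i(z)=V_{i-1}(z)$, a contradiction. $\square$

**Lemma 6.** *Let $Z$ be a Banach space that is not 2-smoothable.*

(i) *Some Lipschitz concave function on $Z$ has no proximal subgradient at any point.*

(ii) *For $\alpha\in(0,1)$ and $n\ge1$, there are a finite set $P\subset Z$ containing $0$ and a 1-Lipschitz function $\gamma:P\to[\alpha,2\alpha]$ with the following property. For each $p\in P$ with $\|p\|\le1$, some $h\ne0$ satisfies $p\pm h\in P$ and $\Delta_h^2\gamma(p)\ge n\|h\|^2$.*

*Proof.* Use (3) with $q=\|\cdot\|$. Each $V_k$ is 1-Lipschitz, so any $h$ given by Lemma 5 satisfies $0<\|h\|<2/C$. By Lemma 2, $V_k(0)\to\infty$ for every $C$.

(i) For $m\ge1$ and $C=4^m$, choose $k$ with $V_k(0)>2m$, and put $\psi_m:=V_k-V_k(0)$. Let $\psi:=\sum_m2^{-m}\psi_m$. For every $z$ and $m\ge\|z\|$, Lemma 5 gives $h_m$ with $\Delta^2_{h_m}\psi(z)>2^m\|h_m\|^2$, and $h_m\to0$. A proximal subgradient of $-\psi$ at $z$ would force $\Delta_h^2\psi(z)=O(\|h\|^2)$. Hence $-\psi$ has none.

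(ii) Take $C=4n/\alpha$ and $k$ with $V_k(0)>2$. By (4), this inequality persists when (3) is carried out in a suitable finite-dimensional subspace $F$. We work in $F$.

Lemma 5 applies at every point of the closed unit ball of $F$, and its strict inequality is stable under small changes of $z$ and $h$. By compactness, finitely many vectors $h$, with rational coordinates in a fixed basis, serve the whole ball. They generate a discrete additive group. Let $P$ be the set of its elements of norm at most $2$, and put $\gamma:=\alpha\big(\frac32+\frac14(V_k-V_k(0))\big)$. $\square$

## 3. Main Results

The result to be improved is [4, Theorem 6].

**Theorem I.** *Let $X,Y$ be Hilbert spaces, $\operatorname{epi}_K\Phi$ closed, $a\in S$, and $\eta,r>0$. If*
$$d(0,\partial_K^P\Phi(x))\ge\eta\quad\forall x\in B(a,r)\setminus S,\tag{5}$$
*then $d(x,S)\le(2+2/\eta)f(x)$ on $B(a,r/2)$.*

As in [4], we first examine a point at which the desired estimate fails. The proof adapts the iteration of Borwein and Preiss [12], with perturbations that are monotone for the order.

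**Proposition 7.** *Let $X$ and $K$ be 2-smoothable with constants $C_X$ and $C_K$. Suppose that $\operatorname{epi}_K\Phi$ is closed and $S\neq\emptyset$. For $\eta>0$ and $\varepsilon\in(0,1)$, put*
$$\Lambda:=\frac{120}{\varepsilon}\max\{C_K,\eta^2C_X\}.\tag{6}$$
*If $f(x_0)<(1-\varepsilon)\eta\,d(x_0,S)$, then there are $u\in\operatorname{dom}\Phi$ and $x^*\in\partial_K^{\Lambda/f(u)}\Phi(u)$ with $\|u-x_0\|<d(x_0,S)$ and $\|x^*\|<\eta$.*

*Proof.* We may assume $b=0$. Put
$$\eta_1:=(1-\varepsilon)\eta,\quad\eta_2:=(1-\varepsilon/2)\eta,\quad\beta:=\varepsilon/100,\quad C:=\max\{C_K,\eta^2C_X\}.$$

*Step 1: choice of a scale.* Starting from $x_0$, choose points with
$$f(x_{n+1})+\eta_1\|x_{n+1}-x_n\|<(1-\beta)f(x_n)$$
for as long as possible. If this never stopped, then $f(x_n)\to0$, and $(x_n)$ would converge to a point within $f(x_0)/\eta_1<d(x_0,S)$ of $x_0$. Closedness of the epigraph would place that point in $S$, which is impossible. So the process stops at a point $\bar x$. With $\delta:=f(\bar x)$ and $\lambda:=\beta\delta$, we have
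$$\delta+\eta_1\|\bar x-x_0\|\le f(x_0),\qquad f(x)+\eta_1\|x-\bar x\|\ge\delta-\lambda\quad\forall x\in X.\tag{7}$$
The first inequality gives $\bar x\notin S$, so $\delta>0$.

*Step 2: a smooth function with a minimum on the epigraph.* Give $X\times Y$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$, and let $q(x,y):=\eta_2\|x\|+\rho(y)$. Take $g_X,g_K$ from Definition 1 and put
$$G_t(x,y):=t\,g_X(\eta_2x/t)+t\,g_K(y/t)\qquad(t>0).$$
By (2), these convex functions satisfy
$$q\le G_t\le q+2t,\qquad\Delta_h^2G_t\le\frac Ct\|h\|^2,\qquad G_t(z+h)\le G_t(z)+q(h).\tag{8}$$

Let $\Gamma$ be the graph of $\Phi$, and set $\lambda_n:=2^{-n}\lambda$ and $\mu_n:=4^{-n}\beta$ for $n\ge0$. Starting with $F_0:=G_\lambda(\cdot-(\bar x,0))$, choose $z_n\in\Gamma$ and define $F_{n+1}$ by
$$F_n(z_n)\le\inf_\Gamma F_n+\mu_n\lambda_n,\qquad F_{n+1}:=F_n+\mu_nG_{\lambda_n}(\cdot-z_n).$$
Then
$$F_n(z_{n+1})+\mu_nq(z_{n+1}-z_n)\le F_{n+1}(z_{n+1})\le F_{n+1}(z_n)+\mu_n\lambda_n\le F_n(z_{n+1})+4\mu_n\lambda_n.$$
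Thus $q(z_{n+1}-z_n)\le4\lambda_n$. The first coordinates of the $z_n$ converge, and Lemma 4 gives $\bar z=(u,\Phi(u))$ with $q(\bar z-z_n)\to0$. It follows that $q(\bar z-z_0)\le8\lambda$.

Since $q(z-z_n)\le q(z-\bar z)+q(\bar z-z_n)$, the increasing limit $F:=\lim F_n$ is finite everywhere. The function $H:=F-F_0$ is convex, and (8) gives
$$H(z+h)\le H(z)+2\beta q(h),\qquad\Delta_h^2F\le\frac{(1+2\beta)C}\lambda\|h\|^2.\tag{9}$$
For $z\in\Gamma$,
$$F(z)\ge F_n(z_n)-\mu_n\lambda_n\ge F_n(\bar z)-2q(\bar z-z_n)-\mu_n\lambda_n\longrightarrow F(\bar z).$$
Because $q(0,-k)=0$ for $k\in K$, we also have $F(x,y)\le F(x,y+k)$. Hence $\bar z$ minimizes $F$ on $\operatorname{epi}_K\Phi$.

*Step 3: location of $u$.* We have
$$f(u)+\eta_2\|u-\bar x\|\le F_0(\bar z)\le F_0(z_0)+8\lambda\le\delta+11\lambda.$$
Comparison with (7) gives $(\eta_2-\eta_1)\|u-\bar x\|\le12\lambda$, that is, $\eta\|u-\bar x\|\le0.24\,\delta$. Using (7) again,
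$$0.75\,\delta\le f(u)\le1.11\,\delta,\qquad\|u-x_0\|\le f(x_0)/\eta_1<d(x_0,S).\tag{10}$$

*Step 4: the subgradient.* Choose convex subgradients $(u_0^*,y_0^*)$ of $F_0$ and $(u_1^*,y_1^*)$ of $H$ at $\bar z$, and let $\xi=(u^*,y^*)$ be their sum. By (8) and (9),
$$\|u^*\|\le(1+2\beta)\eta_2,\qquad y_0^*,y_1^*\in K^+,\qquad\|y_1^*\|\le2\beta.$$
Since $y_0^*$ is a subgradient of $\lambda g_K(\cdot/\lambda)$ at $\Phi(u)$,
$$\|y_0^*\|f(u)\ge\langle y_0^*,\Phi(u)\rangle\ge f(u)-\lambda.$$
With (10), this gives $\|y^*\|\ge1-4\beta$.

If $\bar z+h\in\operatorname{epi}_K\Phi$, then minimality and the subgradient inequality at $\bar z-h$ give
$$0\le F(\bar z+h)-F(\bar z)\le\langle\xi,h\rangle+\Delta_h^2F(\bar z).$$
Therefore $x^*:=-u^*/\|y^*\|$ satisfies (1) at $u$, with multiplier $y^*/\|y^*\|$ and constant
$$\frac{(1+2\beta)C}{(1-4\beta)\lambda}\le\frac{107\,C}{\varepsilon\delta}\le\frac\Lambda{f(u)}.$$
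Finally, $\|x^*\|\le\eta(1+2\beta)(1-50\beta)/(1-4\beta)<\eta$. $\square$

**Theorem 8.** *Let $X$ be a 2-smoothable Banach space and $K$ a 2-smoothable closed convex cone in a Banach space $Y$. Let $\operatorname{epi}_K\Phi$ be closed, $a\in S$, $\eta,r>0$, and $\varepsilon\in(0,1)$. With $\Lambda$ given by (6), suppose that*
$$d\big(0,\partial_K^{\Lambda/f(x)}\Phi(x)\big)\ge\eta\quad\forall x\in(B(a,r)\cap\operatorname{dom}\Phi)\setminus S.\tag{11}$$
*Then*
$$d(x,S)\le\frac{f(x)}{(1-\varepsilon)\eta}\quad\forall x\in B(a,r/2).$$

*Proof.* If the estimate fails at $x_0\in B(a,r/2)$, take $u$ and $x^*$ from Proposition 7. Since $\|u-x_0\|<d(x_0,S)\le\|x_0-a\|$, we have $u\in B(a,r)\setminus S$. This contradicts (11). $\square$

Condition (5) implies (11) for every $\Lambda$. Letting $\varepsilon\to0$, and then $r\to\infty$ for the global statement, gives the following.

**Corollary 9.** *Let $X$ and $K$ be 2-smoothable, $\operatorname{epi}_K\Phi$ closed, and $a\in S$. Then (5) implies*
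$$d(x,S)\le\frac1\eta f(x)\quad\forall x\in B(a,r/2).\tag{12}$$
*If the inequality in (5) holds on $X\setminus S$, then the inequality in (12) holds on $X$.*

*Remark 10.* (i) These results apply to the cones of Example 3 in $\ell^1$ and $L^\infty$. Those spaces are not Asplund, so the Fréchet criterion of [3] does not cover them.

(ii) Neither $1/\eta$ nor $r/2$ can be improved in (12). Take $X=Y=\mathbb R$, $K=\mathbb R_+$, $a=b=0$, $0<\theta<r$, and
$$\Phi(x):=\eta\min\{x,\max\{r-x,0\}+\theta\}.$$
Condition (5) holds. The inequality in (12) is an equality for small $x>0$, and it fails for $x>(r+\theta)/2$.

(iii) Condition (11) allows critical points arbitrarily near $a$. In the same scalar setting, let $t_n:=4^{-n}$ for $n\ge1$. Put $\Phi:=t_n+t_n^2$ on $I_n:=(t_n,t_n+t_n^2]$ and $\Phi(x):=x$ elsewhere. This function is lower semicontinuous. Condition (5) and its Fréchet and Clarke analogues fail for all $\eta,r$.

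If $x\in I_n$ and $x^*\in\partial_K^{\Lambda/f(x)}\Phi(x)$, testing (1) at $(t_n,t_n)$ gives $x^*(x-t_n)\ge t_n^2(1-2\Lambda t_n)$. So $x^*\ge1/2$ for large $n$. At every other $x>0$, testing from the left gives $x^*\ge1$. Thus, for any $\Lambda$, condition (11) holds with $\eta=1/2$ and small $r$.

We now show that the assumption on the cone in Theorem 8 is necessary, even for a bound with a worse modulus.

**Theorem 11.** *Let $X$ be infinite-dimensional, $Y$ separable, and $K$ not 2-smoothable. For any $\eta,\Lambda,\tau>0$ and $b=0$, there are $\Phi$ with closed $K$-epigraph, $a\in S$, and $r>0$ such that (11) holds but $d(x_0,S)>\tau f(x_0)$ for some $x_0\in B(a,r/2)$.*

*Proof.* Since $K\ne Y$, we can choose $e^*\in\mathcal J_{K^+}$ and $e\in Y$ with $\langle e^*,e\rangle=1$ and $\|e\|\le2$. Put
$$V_0(y):=\langle e^*,y\rangle+\tfrac14\rho\big(y-\langle e^*,y\rangle e\big).$$
This function is sublinear and 2-Lipschitz, and $V_0(\pm e)=\pm1$. With $t=\langle e^*,y\rangle\le\rho(y)$, we have
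$$V_0(y)\le t+\tfrac12|t|+\tfrac14\rho(y)\le2\rho(y),\qquad\rho(y)\le4V_0(y)+6|t|.$$
As $\mathbb E|\langle e^*,M_n\rangle|\le Q(M)^{1/2}$, Lemma 2(b) shows that $V_0$ is not 2-smoothable.

Put $s:=1/(5\eta)$, fix $0<\delta<\min\{1,s/(800\tau)\}$, and let $\sigma:=4\Lambda/\delta$. Carry out (3) with $C:=800\sigma$, and choose $n$ with $V_n(0)\ge1$. By (4), the functions $U_j:=V_{\max\{n-j,0\}}$ are 2-Lipschitz and satisfy $U_j(y+te)=U_j(y)+t$. Take an integer $m$ so large that
$$\theta:=\frac1{10m}\le\min\Big\{\frac1{100},\frac1{100\sigma},\frac1{100\sigma s^2},\frac\delta{10n}\Big\}.$$

Let $D$ be a countable dense subset of $Y$ containing $2\delta e$, and define
$$A_j:=\{y\in D:U_j(y)>V_n(0)+\delta-5j\theta\},\qquad0\le j\le m.$$
Then $2\delta e\in A_0$. Let $y\in A_j$. If $j\le n$, then $V_0(y)\ge U_j(y)-U_j(0)>\delta/2$. If $j>n$, then $V_0(y)=U_j(y)>1/2$. In both cases
$$\rho(y)>\delta/4.\tag{13}$$

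We claim that, for $j<m$, $y\in A_j$, and $\|y^*\|=1$, there is $y'\in A_{j+1}$ with
$$\langle y^*,y-y'\rangle-\sigma\|y'-y\|^2\ge\theta/3.\tag{14}$$
Choose $h$, with $h=0$ if $j\ge n$, such that
$$\tfrac12\big(U_{j+1}(y+h)+U_{j+1}(y-h)\big)\ge U_j(y)+C\|h\|^2-\theta.\tag{15}$$
Since $U_{j+1}\le U_j$, we get $C\|h\|^2\le2\|h\|+\theta$, and hence $C\|h\|^2\le4/C+2\theta$. Consequently,
$$c:=\tfrac14C\|h\|^2+\theta\le1/(32\sigma).$$

Let $h':=h-\frac12\big(U_{j+1}(y+h)-U_{j+1}(y-h)\big)e$. Then $\|h'\|\le5\|h\|$, and both numbers $U_{j+1}(y\pm h')$ equal the left side of (15). After a change of sign we may assume $\langle y^*,h'\rangle\le0$.

Choose $w$ with $\langle y^*,w\rangle=1$ and $\|w\|\le2$, and put $y'':=y+h'-cw$. Then
$$U_{j+1}(y'')\ge U_j(y)-5\theta,\qquad\langle y^*,y-y''\rangle\ge c,\qquad\sigma\|y''-y\|^2\le50\sigma\|h\|^2+8\sigma c^2\le c/2.$$
Any $y'\in D$ close enough to $y''$ proves the claim.

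Take a unit vector $v\in X$ and a $\frac12$-separated family $(z_y)_{y\in D}$ in the unit ball of $X$. Set $a:=-sv/100$ and $r:=s/10$, and define
$$\Phi(a):=0,\qquad\Phi\big(s\theta(jv+z_y/4)\big):=y\quad(0\le j\le m,\ y\in A_j),$$
with $\Phi:=\infty$ elsewhere. The domain is uniformly discrete, so the epigraph is closed. By (13), $S=\{a\}$ and $\Lambda/f\le\sigma$ on the rest of the domain.

The points with $j=m$ lie outside $B(a,r)$. Points with consecutive indices are at distance at most $3s\theta/2$. So at a point $x$ with $j<m$, (1) and (14) give
$$\theta/3\le\tfrac32s\theta\|x^*\|+\tfrac94\sigma s^2\theta^2\quad\forall x^*\in\partial_K^\sigma\Phi(x).$$
Thus $\|x^*\|\ge1/(5s)=\eta$, which proves (11).

The point $x_0$ with $j=0$ and $y=2\delta e$ lies in $B(a,r/2)$, and $d(x_0,S)\ge s/200>4\delta\tau\ge\tau f(x_0)$. $\square$

The question in [4] concerns the stronger hypothesis (5). A counterexample to that criterion has to control proximal normals for all $\sigma$ at once. We construct one from series whose terms are recorded in the digits of a real number. The idea of using norm convergence to select a subset of a zero-dimensional product goes back to Erdős [15].

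**Proposition 12.** *Let $Y$ be a Banach space of cardinality at most the continuum, and let $Z\subset Y$ be a separable closed subspace that is not 2-smoothable. There is $\Phi:\mathbb R\to Y^\bullet$ with closed graph and $\Phi(0)=0$ such that:*

(i) *for $x\in\operatorname{dom}\Phi\setminus\{0\}$, we have $\Phi(x)=z(x)+d(x)$ with $0\ne z(x)\in Z$ and $\|d(x)\|\le\|z(x)\|/10$; if $Y$ is separable, all $d(x)$ lie in one compact set;*

(ii) *$\|\Phi(x_j)\|/x_j\to0$ for some sequence $x_j\downarrow0$;*

(iii) *every proximal normal $(x^*,z^*)$ to the graph at a point with $x\ne0$ has $z^*=0$.*

*Proof. Step 1: construction.* Put $\alpha_n:=100^{-n}$, fix a unit vector $e\in Z$, and let $F_0:=\mathbb Re$. For $n\ge1$, choose $P_n,\gamma_n$ by Lemma 6(ii), with parameters $\alpha_n$ and $n$, and put $F_n:=\operatorname{span}P_n$.

As in Mazur's construction of basic sequences, we choose $P_n$ inside the kernels of finitely many functionals on $Z$ that almost norm $F_0+\dots+F_{n-1}$. In this way $(F_n)_{n\ge0}$ becomes a Schauder decomposition of its closed span, with partial sum projections of norm at most $2$.

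Let $Y_1:=Y$ if $Y$ is separable, and $Y_1:=Z$ otherwise. Let $(v_n)$ list a countable dense subset of the unit ball of $Y_1$, each element infinitely often. Take a maximal $\frac12$-separated subset of the open unit ball of $Y/Y_1$ containing $0$. Let $W\ni0$ consist of one representative of norm less than $1$ for each of its elements.

Let $\varepsilon_n$ be the least of $\alpha_n^2$ and the numbers $\|p-p'\|^2$ for distinct $p,p'\in P_n$. Choose disjoint infinite sets $N_n$ of positive integers with $\sum_{i\in N_n}3^{-i}\le\varepsilon_n$. The cardinality assumption provides injections
$$c_n:P_n\times W\to\Big\{\sum_{i\in I}3^{-i}:I\subset N_n\Big\}.$$

For each $j\ge1$ and each sequence $(p_n,w_n)\in P_n\times W$, $n\ge j$, such that $\sum p_n$ converges, define
$$x:=2^{-j}\Big(1+\sum_{n\ge j}c_n(p_n,w_n)\Big),\qquad
\Phi(x):=\underbrace{100\alpha_je+\sum_{n\ge j}p_n}_{z(x)}+\underbrace{\sum_{n\ge j}\gamma_n(p_n)(v_n+w_n)}_{d(x)}.$$
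The number $x\in[2^{-j},\frac32 2^{-j}]$ determines $j$ and the sequence, so $\Phi$ is well defined. Put $\Phi(0):=0$ and $\Phi:=\infty$ elsewhere.

We have $\|z(x)\|\ge50\alpha_j$ and $\|d(x)\|\le5\alpha_j$. If $Y$ is separable, then $W=\{0\}$ and $d(x)$ lies in the compact set $\{\sum t_nv_n:0\le t_n\le2\alpha_n\}$. This proves (i). Taking all $p_n=0$ gives $\|\Phi(x)\|\le105\alpha_j$, which proves (ii).

*Step 2: the graph is closed.* Let $x_k\to x$ and $\Phi(x_k)\to y$. We may assume $x_k\ne0$. Denote the data of $x_k$ by $j_k,p_n^k,w_n^k$.

If $x=0$, then $j_k\to\infty$ and $\sum_{n\ge j_k}p_n^k\to y$. All components of $y$ in the decomposition $(F_n)$ vanish, so $y=0$.

If $x\ne0$, pass to a subsequence on which $j_k=j$ and each $p_n^k$ is eventually equal to some $p_n$. We show by induction on $n$ that $w_n^k$ is also eventually constant. Suppose this holds for the indices below $n$. For large $k,l$ with $w_n^k\ne w_n^l$, the norm of $\Phi(x_k)-\Phi(x_l)$ in $Y/Y_1$ is at least
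$$\frac{\alpha_n}2-4\sum_{i>n}\alpha_i>\frac{\alpha_n}4.$$
Since $(\Phi(x_k))$ is Cauchy, $w_n^k$ is eventually equal to some $w_n$.

By uniform convergence of the two series, $x=2^{-j}(1+\sum c_n(p_n,w_n))$ and $d(x_k)\to\sum\gamma_n(p_n)(v_n+w_n)$. Hence $\sum_np_n^k$ converges in norm as $k\to\infty$. Its limit has components $p_n$, so $\sum p_n$ converges to that limit. Therefore $x\in\operatorname{dom}\Phi$ and $\Phi(x)=y$.

*Step 3: normals.* Let $(x^*,z^*)$ be a proximal normal at the point with data $(p_n,w_n)_{n\ge j}$. As $\operatorname{dom}\Phi\subset[0,1]$, there is $L>0$ with
$$\langle z^*,\Phi(x')-\Phi(x)\rangle\le L\big(|x'-x|+\|\Phi(x')-\Phi(x)\|^2\big)\quad\forall x'\in\operatorname{dom}\Phi.\tag{16}$$
Changing only the $n$th pair produces a point $x'\in\operatorname{dom}\Phi$ with $|x'-x|\le\varepsilon_n$.

Suppose that $z^*\ne0$. Then there are $c>0$ and $\bar w\in W$ such that $\langle z^*,v_n+\bar w\rangle\ge2c$ for infinitely many $n$. Indeed, if $z^*$ does not vanish on $Y_1$, take $\bar w=0$. Otherwise maximality gives $\sup_Wz^*\ge\|z^*\|/2$. Since $p_n\to0$, we have $\|p_n\|\le1$ for all large such $n$. There are two cases.

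If $\langle z^*,v_n+w_n\rangle<c$, replace $w_n$ by $\bar w$. The value of $\Phi$ changes by $\gamma_n(p_n)(\bar w-w_n)$, and (16) gives $c\alpha_n\le17L\alpha_n^2$.

If $\langle z^*,v_n+w_n\rangle\ge c$, replace $p_n$ by $p_n\pm h$, with $h$ from Lemma 6(ii). The value of $\Phi$ changes by
$$\pm h+\big(\gamma_n(p_n\pm h)-\gamma_n(p_n)\big)(v_n+w_n),$$
a vector of norm at most $3\|h\|$. Adding the two instances of (16) gives $cn\|h\|^2\le20L\|h\|^2$.

Both conclusions are false for large $n$. This proves (iii). $\square$

**Theorem 13.** *For nonzero Banach spaces $X$ and $Y$, the following are equivalent.*

(a) *$X$ and $Y$ are 2-smoothable.*

(b) *For every closed convex cone $K\subset Y$, every $\Phi$ with closed $K$-epigraph, and all $b\in Y$, $a\in S$, and $\eta,r>0$, condition (5) implies (12).*

(c) *For all such data, condition (5) implies that (CIE) has a local error bound at $a$.*

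*Proof.* Example 3 and Corollary 9 give (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume that (a) fails. We construct an inequality with $a=b=0$ that has no local error bound at $0$, although $\partial_K^P\Phi$ is empty outside $S$.

Suppose first that $X$ is not 2-smoothable. Take the concave function $g$ of Lemma 6(i) and a unit vector $x_0^*\in X^*$, and put $\varphi(x):=\langle x_0^*,x\rangle^2\exp g(x)$. Choose unit vectors $e\in Y$ and $e^*\in Y^*$ with $\langle e^*,e\rangle=1$. Let $K:=\{y:\langle e^*,y\rangle\ge0\}$ and $\Phi:=\varphi e$.

Then $\Phi$ is locally Lipschitz, $S=\ker x_0^*$, and $f(x)=d(x,S)^2\exp g(x)$. So there is no local error bound at $0$. By (1), an element of $\partial_K^P\Phi(x)$ is a proximal subgradient of $\varphi$ at $x$. If $x\notin S$, it would yield a proximal subgradient of $g=\log\varphi-2\log|x_0^*|$, which is impossible.

Suppose next that $Y$ is not 2-smoothable. Choose a separable closed subspace $Z$ that is not 2-smoothable. Let $K$ be the common kernel of a sequence of unit functionals on $Y$ that norms $Z$. The quotient $Y/K$ contains $Z$ isometrically and injects into $\ell^\infty$, so Proposition 12 gives a map $\Psi:\mathbb R\to(Y/K)^\bullet$.

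Identify $\mathbb R$ isometrically with a line in $X$. For $x\in\operatorname{dom}\Psi$, let $\Phi(x)$ be any representative of $\Psi(x)$, and put $\Phi:=\infty$ elsewhere. Then $\operatorname{epi}_K\Phi$ is the preimage of the graph of $\Psi$, so it is closed. Also $f=\|\Psi\|$ and $S=\{0\}$. By Proposition 12(ii), there is no local error bound at $0$.

Finally, suppose that (1) holds at some $x\ne0$. Then $y^*$ annihilates $K$ and defines a unit functional on $Y/K$. Each $\Psi(x')$ has a representative $y'$ with $\|y'-\Phi(x)\|\le2\|\Psi(x')-\Psi(x)\|$. So $(x^*,-y^*)$ induces a proximal normal to the graph of $\Psi$, contrary to Proposition 12(iii). $\square$

In particular, for $1\le p<\infty$, the criterion of Theorem I extends to $X=Y=\ell^p$ if and only if $p\ge2$. For $p<2$ it fails already for the usual order and one real variable.

*Example 14.* Let $Y=\ell^p$ with $1\le p<2$, or $Y=c_0$. Let $K$ be the cone of nonnegative sequences, and let $b=0$. Apply Proposition 12 with
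$$Z:=\{y:y_{2n}=-y_{2n-1}\ \text{for all }n\},$$
which is isomorphic to $Y$. On $Z$ we have $\rho(z)\ge\|z\|/2$, so (i) gives $S=\{0\}$.

To see that the epigraph is closed, let $0\ne x_k\to x$ and $\Phi(x_k)\le_Ky_k\to y$. The vectors $u_k:=y_k-d(x_k)$ form a relatively compact set, and $z(x_k)\le_Ku_k$. The two coordinates of $z(x_k)$ in each pair are opposite, so both are bounded in modulus by $|(u_k)_{2n-1}|+|(u_k)_{2n}|$. Hence $(z(x_k))$, and with it $(\Phi(x_k))$, is relatively compact. Closedness of the graph now gives $\Phi(x)\le_Ky$.

By (iii), condition (5) holds for all $\eta$ and $r$. By (ii), there is no local error bound at $0$. Thus, with $X=\mathbb R$ and $Y=\ell^p$, $1\le p<2$, the criterion fails for the positive cone, whereas it holds for the second-order cone of Example 3.

Theorems 8 and 11 characterize individual cones for condition (11). We do not assert the same characterization of individual cones for condition (5).
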